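# When the Conservative Inference Rule Is Exact for IID Incompleteness Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Do predictions from incomplete data become sharper if we know that all the learning units were coarsened by the same unknown process? The conservative inference rule (CIR), which minimises over all completions of the data, has been derived for processes that may change from unit to unit. Identical distribution has been regarded as the point at which it stops applying. This paper derives CIR for unknown processes that are independent and identically distributed (IID) on the learning set.

Suppose first that there is no coarsening-at-random component. For priors with parameter independence, CIR remains exact at every sample size if there are two classes, or if the conditional class chances are Dirichlet. With three or more classes, and conditional chances that have densities, the Dirichlet condition is also necessary. For smooth positive tilts of a Dirichlet prior, CIR is within O(N⁻²) of the exact answer whenever every cell is reported exactly by a fixed fraction of the N learning units, and this order is optimal. Exactness is also proved for the naive credal model with observed classes, where attributes coarsened at random are allowed.

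**Keywords.** Predictive inference, incomplete data, conservative inference rule, imprecise probability, Dirichlet distribution, classification.

## 1 Introduction

Imagine that a hospital hands you N incomplete records and asks you to predict the diagnosis of one more patient. You do not know why values are missing, but you are told that one fixed protocol produced all N records. How much is this information worth?

Without it, the answer is given by Zaffalon's conservative inference rule [14]: complete the data in all possible ways, and take the smallest and largest of the resulting predictions. Theorem 4 of [14] derives CIR for a nearly unknown incompleteness process (IP). Theorem 5 there derives it again for an IP that is independently distributed (ID) over the units. CIR extends the updating rule of De Cooman and Zaffalon [3], and Zaffalon and Miranda [15] later established it for coherent lower previsions and possibly infinite target spaces.

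All these derivations leave the unknown IP free to treat different units differently. Section 5 of [14] argues that if the IP is also identically distributed, then CIR gives way to an ordinary precise rule. That argument places a single prior on the chances of the possible reports. It leaves open what follows when the IP is IID and we remain nearly ignorant about it.

Two other lines of work come close to this question. Bayesian treatments of informative censoring [7, 9] use an IID process, but specify a prior for it. Partial identification [8] shows that completion bounds are sharp under IID sampling at the level of the population. This suggests agreement with CIR in the limit, but does not determine the posterior bounds for a finite sample.

This paper compares CIR with the exact posterior bounds under an unknown IID process. Section 2 gives a necessary and sufficient condition for the two to coincide on a given data set. It holds for every prior under which complete data sets have positive probability, and allows a coarsening-at-random (CAR) component.

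Section 3 proves the main theorem, for the unknown IP alone and for priors with parameter independence (a condition that is void when there are no attributes). CIR is exact on all data sets if there are two classes or if the conditional class chances are Dirichlet. This covers the imprecise Dirichlet model [11]. With at least three classes, no other densities for those chances have this property. Necessity is the harder part. It rests on a characterisation of the Dirichlet distribution by collinearity of its predictions, which appears to be new.

Section 4 proves exactness in two models with a CAR component, including the model behind the naive credal classifier 2 [1]. Section 5 returns to the unknown IP alone and finds the optimal order of the error of CIR for smooth priors. Section 6 shows that, when every cell is reported exactly a fixed fraction of the time, the error vanishes for any prior of full support, and can persist otherwise.

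## 2 Predictive Inference in an IID+IID Setting

This section recalls the model of [14, Section 3] and adds the assumption of identical distribution.

### 2.1 Sets and Variables

Let $\mathcal C$ be a finite set of at least two classes, and let $\mathcal X$ and $\hat{\mathcal X}$ be finite sets of attributes. Put $\mathcal D:=\mathcal C\times\mathcal X$, $k:=|\mathcal D|$ and $M:=N+1$. The elements of $\mathcal D$ are called *cells*. Given a vector of chances $\theta$, the ideal units $(C_i,X_i,\hat X_i)$, $i=1,\dots,M$, are IID according to $\theta$.

For each learning unit $i\le N$ we observe a *report*, that is, a set $o_i\subseteq\mathcal D$ containing $(C_i,X_i)$. For the unit to classify we observe $o_M=\mathcal C\times B$, with $X_M\in B\subseteq\mathcal X$. We also observe sets $\hat o_i\ni\hat X_i$, and write $\hat x^+\in\hat o^+$ for the event that $\hat X_i\in\hat o_i$ for all $i\le M$.

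Let $\mathcal A$ be the set of distinct learning reports, and let $N_A$ be the multiplicity of $A\in\mathcal A$. A *completion* is a vector $d=(d_1,\dots,d_N,x_M)$ with $d_i\in o_i$ and $x_M\in B$. It is *homogeneous* if $o_i=o_j$ implies $d_i=d_j$ for $i,j\le N$.

For a vector of counts $n$, write $|n|$ for its sum and $\theta^n:=\prod_a\theta_a^{n_a}$. Unit vectors are denoted by $e_a$, and the Euclidean norm by $\|\cdot\|$.

### 2.2 Measures and Assumptions

The prior $\pi$ for $\theta$ is assumed to give positive probability to every complete data set. The sets $\hat o_i$ are produced by a CAR process, independently of the unknown IP. When $\hat{\mathcal X}$ is a singleton we say that there is *no CAR component*.

A *kernel* $\lambda$ assigns to each cell $a$ a mass function $\lambda(\cdot|a)$ on the subsets of $\mathcal D$ that contain $a$. An *IID process* is an IP of the form

$$p(o_1,\dots,o_M\mid d,c_M)=\lambda_M(B|x_M)\prod_{i=1}^N\lambda(o_i|d_i),\tag{1}$$

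where $\lambda_M$ is a kernel on $\mathcal X$. The kernels do not depend on $\theta$. We know nothing else about them, except that the observed data have positive probability.

Fix $g:\mathcal C\to\mathbb R$ and put

$$\mu(d):=E(g(C_M)\mid d,\hat x^+\in\hat o^+).$$

The two lower expectations to be compared are

$$\underline E_{\rm CIR}(g):=\min_d\mu(d),\qquad \underline E_{\rm IID}(g):=\inf_{\lambda,\lambda_M}E(g(C_M)\mid\text{observed data}).$$

Upper expectations follow by changing the sign of $g$. For a set of priors, both quantities are replaced by their infima over the set. Equalities, and error bounds that are uniform in the prior, therefore carry over to sets of priors.

### 2.3 Assumptions Discussed

The ID model of [14] is (1) with a separate kernel $\lambda_i$ for each learning unit. Our only additional assumption is that these kernels coincide. Whenever $\underline E_{\rm IID}=\underline E_{\rm CIR}$, the rule is consequently exact for every family of IPs that contains the IID processes and is contained in the general family of [14, Section 2].

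The unit to classify has its own kernel because its class is always hidden. As noted in [14], imposing this on the learning units would prevent learning. If $\mathcal C\times B$ is not among the learning reports, one may instead use a single kernel for all $M$ units, requiring only that $\lambda(\mathcal C\times B|c,x)$ not depend on $c$. The construction in Lemma 1 then applies with $\mathcal C\times B$ as one more report, and gives the same lower expectation.

Nothing changes either if we allow all priors on the kernels that make them independent of $\theta$. The resulting posterior expectations are averages of those for fixed kernels.

### 2.4 Derivation

A *system of weights* $w$ consists of a non-zero, non-negative vector $w_A$ supported in $A$ for each $A\in\mathcal A$, and one such vector $w_M$ supported in $B$. Put $w(d):=w_M(x_M)\prod_{i\le N}w_{o_i}(d_i)$.

**Lemma 1.** *The posterior expectations produced by IID processes are exactly the numbers*

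$$E_w(g):=\frac{\sum_d w(d)\,p(d,\hat x^+\in\hat o^+)\,\mu(d)}{\sum_d w(d)\,p(d,\hat x^+\in\hat o^+)},\tag{2}$$

*where $w$ ranges over the systems of weights. Their infimum is attained.*

*Proof.* Apply Bayes' rule and cancel the constant CAR factor, as in [14, Lemma 2]. This gives (2) with $w_A=\lambda(A|\cdot)$ and $w_M=\lambda_M(B|\cdot)$.

Conversely, given $w$, put $\lambda(A|a):=\varepsilon w_A(a)$ for every $A\in\mathcal A$ that is not a singleton, and give the remaining mass to $\{a\}$. For small $\varepsilon>0$ this is a kernel with $\lambda(\{a\}|a)>0$. Hence $\lambda(A|\cdot)$ is a positive multiple of $w_A$ for every $A\in\mathcal A$, singletons included. Construct $\lambda_M$ in the same way. The multiples cancel in (2).

Finally, each weight vector can be normalised to sum to one, and (2) is continuous on the resulting compact product of simplices. ∎

**Lemma 2.** *We always have $\underline E_{\rm CIR}(g)\le\underline E_{\rm IID}(g)$. Equality holds if and only if some homogeneous completion minimises $\mu$.*

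*Proof.* Expression (2) is an average of values of $\mu$, which gives the inequality. If a homogeneous completion minimises $\mu$, take the weights to be the corresponding point masses.

Conversely, suppose equality holds, and let $w$ attain the infimum. Every completion with $w(d)>0$ must then minimise $\mu$. Choosing one element from the support of each weight vector gives a homogeneous completion of this kind. ∎

In particular, CIR is exact for every prior when no incomplete report is repeated. From now on $d^*$ denotes a minimising completion, $x^*$ its last component, and $\mu^*:=\mu(d^*)$.

## 3 Which Priors Make CIR Exact?

Assume in this section that there is no CAR component. Call a prior *exact* if $\underline E_{\rm IID}(g)=\underline E_{\rm CIR}(g)$ for every $N$, every data set and every $g$.

Write $\theta_{c,x}=\theta_x\theta_{c|x}$. A prior concentrated on positive chances has *parameter independence* if the vector $(\theta_x)_{x\in\mathcal X}$ and the vectors $\theta_{\cdot|x}$, $x\in\mathcal X$, are mutually independent. This assumption is familiar from Bayesian networks. Geiger and Heckerman [6] obtain the Dirichlet distribution by imposing it for both orders of the two variables. We impose it for one order only, which leaves the distribution of each $\theta_{\cdot|x}$ unrestricted.

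The key step is the following characterisation.

**Lemma 3.** *Let $\theta$ be a random probability vector on a set $\mathcal C$ with $|\mathcal C|\ge3$, having a density on the simplex. Put $v(n):=E[\theta^n\theta]\in\mathbb R^{\mathcal C}$. Suppose that, for all count vectors $n$ and all $a\ne b$,*

$$v(n+e_a+e_b)\in\operatorname{span}\{v(n+2e_a),\,v(n+2e_b)\}.\tag{3}$$

*Then $\theta$ has a Dirichlet distribution.*

*Proof.* Since $\theta$ has a density, every non-zero homogeneous polynomial in $\theta$ is almost surely non-zero. In particular, $G(n):=E[\theta^n\theta\theta^\top]$ is positive definite. Its columns are the vectors $v(n+e_a)$. Let $H(n):=G(n)^{-1}$.

*Step 1: linear relations.* Fix a class $c$, and let $\theta_{-c}$ denote the other coordinates. We show that, for all integers $t\ge1$ and $l\ge0$, there is a unique linear form $K^c_{t,l}$ in $\theta_{-c}$ such that

$$E\big[\theta_c^{\,l}\,q(\theta_{-c})\,(\theta_c-K^c_{t,l})\big]=0\tag{4}$$

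for every homogeneous polynomial $q$ of degree $t$.

Put $W(n):=\operatorname{span}\{v(n+e_b):b\ne c\}$. This is a hyperplane, whose normal is row $c$ of $H(n)$.

Take $a\ne c$ and $b\notin\{a,c\}$. The three vectors in (3) span at most two dimensions. The vectors $v(n+2e_a)$ and $v(n+e_a+e_b)$ are independent, being columns of $G(n+e_a)$. Hence $v(n+2e_b)\in W(n+e_a)$. Using (3) again,

$$W(n+e_a)=\operatorname{span}\{v(n+e_b+e_{b'}):b,b'\ne c\},$$

which does not depend on $a\neq c$. Moving one count at a time, we find that $W(n)$ depends only on $n_c$ and $|n|$.

Let $n_c=l$ and $|n|=l+t-1$. Condition (4) now says precisely that the coefficient vector of $\theta_c-K^c_{t,l}$ is normal to $W(n)$. As $H_{cc}(n)>0$, the form exists, is unique, and equals

$$K^c_{t,l}=-\sum_{a\ne c}\frac{H_{ca}(n)}{H_{cc}(n)}\,\theta_a.\tag{5}$$

*Step 2: a polynomial identity.* Keep $c$ fixed and omit the superscript. Put

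$$S:=\sum_{a\ne c}\theta_a,\qquad L_{t,l}:=S+K_{t,l},\qquad\langle q\rangle_l:=E[\theta_c^{\,l}q].$$

Since $S+\theta_c=1$, condition (4) gives, for $q$ homogeneous of degree $t$,

$$\langle q\rangle_{l+1}=\langle qK_{t,l}\rangle_l,\qquad\langle q\rangle_l=\langle qL_{t,l}\rangle_l.\tag{6}$$

The choice $q=S^t$ shows that neither form is zero. Applying the two identities in both orders yields

$$\langle qL_{t,l+1}K_{t+1,l}\rangle_l=\langle q\rangle_{l+1}=\langle qK_{t,l}L_{t+1,l}\rangle_l.$$

Let $Z:=L_{t,l+1}K_{t+1,l}-K_{t,l}L_{t+1,l}$. For $t\ge2$ we may take $q=S^{t-2}Z$, obtaining $\langle S^{t-2}Z^2\rangle_l=0$. Therefore, as polynomials,

$$L_{t,l+1}K_{t+1,l}=K_{t,l}L_{t+1,l}\qquad(t\ge2,\ l\ge0).\tag{7}$$

Call $(t,l)$ *oblique* if $K_{t,l}$ is not a multiple of $S$. Suppose that $t\ge2$ and $(t+1,l)$ is oblique. Then $K_{t+1,l}$ and $L_{t+1,l}$ are not proportional, so unique factorisation in (7) gives

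$$K_{t,l}\propto K_{t+1,l},\qquad L_{t,l+1}\propto L_{t+1,l}.\tag{8}$$

In particular, $(t,l)$ and $(t,l+1)$ are oblique too.

*Step 3: two cases.*

*Case I: only finitely many pairs $(t,0)$ are oblique.* Put $U:=\theta_{-c}/S$ and let $\varphi$ be a polynomial. For all large $t$, the function $S^t\varphi(U)$ is a homogeneous polynomial of degree $t$, and $L_{t,0}$ is a multiple of $S$. Apply the second identity of (6) to this polynomial and to $S^t$, and divide. This shows that $E[S^t\varphi(U)]/E[S^t]$ equals a constant $\beta$ for all large $t$.

Thus $E[S^t(\varphi(U)-\beta)]=0$ for all large $t$. Polynomials are dense in $C[0,1]$ and $S>0$ almost surely, so $E[\varphi(U)|S]=\beta$. As $\varphi$ was arbitrary, $U$ is independent of $S$, and hence of $\theta_c$. By the uniqueness in (4), it follows that

$$K_{t,l}=\frac{E[\theta_c^{\,l+1}S^t]}{E[\theta_c^{\,l}S^{t+1}]}\,S\qquad\text{for all }t,l.$$

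*Case II: infinitely many pairs $(t,0)$ are oblique.* By Step 2, every $(t,l)$ with $t\ge2$ is oblique, and $K_{t,l}\propto K_{2,l}$. We claim:

> (†) The forms $K_{2,l}$ and $K_{2,l+1}$ are not proportional, and no variable $\theta_a$, $a\neq c$, is absent from both.

By (8), $S+K_{2,l+1}=\gamma(S+K_{3,l})$ for some $\gamma$. If the two forms in (†) were proportional, the linear independence of $S$ and $K_{3,l}$ would give $\gamma=1$. If a variable were absent from both, comparing its coefficients would also give $\gamma=1$.

In either event $K_{2,l+1}=K_{3,l}$. Take $n$ with $n_c=l$ and $|n|=l+2$. By (4), the coefficient vector of $\theta_c-K_{3,l}$ would be orthogonal to every column of $G(n)$, including column $c$. This is impossible, and (†) follows.

*Step 4: Case II does not occur.* In both cases $K^c_{t,l}\propto K^c_{2,l}$ for $t\ge2$. Let $\kappa^c_a(l)$ be the coefficient of $\theta_a$ in $K^c_{2,l}$. If all entries of $n$ are positive, (5) gives $H_{ca}(n)=h_c(n)\kappa^c_a(n_c)$ for $a\ne c$, with $h_c(n)\ne0$. Since $H(n)$ is symmetric,

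$$h_c(n)\,\kappa^c_a(n_c)=h_a(n)\,\kappa^a_c(n_a).\tag{9}$$

Suppose $\kappa^c_a(l)=0$ for some $l\ge1$. Then (9) gives $\kappa^a_c(1)=0$, and in turn $\kappa^c_a(l+1)=0$. This is impossible in Case I, where the coefficients are positive, and it contradicts (†) in Case II. So all the factors in (9) are non-zero.

Multiply (9) around three distinct classes $c,a,b$, taking $n_c=l$ and $n_a=n_b=1$. The factors $h$ cancel, leaving

$$\frac{\kappa^c_a(l)}{\kappa^c_b(l)}=\frac{\kappa^a_c(1)\,\kappa^b_a(1)}{\kappa^a_b(1)\,\kappa^b_c(1)}\qquad(l\ge1).$$

Hence $K^c_{2,1}\propto K^c_{2,2}$. By (†), every class is in Case I.

*Step 5: identification.* We have shown that $\theta_c$ is independent of $\theta_{-c}/(1-\theta_c)$ for every $c$. That such neutrality leads to the Dirichlet distribution is classical [2, 5]. For completeness we give a short argument in the manner of Johnson (see [12]).

Put $P_a(n):=E[\theta^n\theta_a]/E[\theta^n]$. Factorising the moments by the independence just proved gives two facts:

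- $P_c(n)$ depends only on $n_c$ and $|n|$;
- $P_a(n)/P_b(n)$ does not depend on $n_c$ for $c\notin\{a,b\}$.

By the second fact, $\psi_a(j):=P_c(0)P_a(je_a)/P_c(je_a)$ does not depend on the choice of $c\ne a$. Evaluating $P_a/P_b$ at $n_ae_a+n_be_b$ and comparing with a third class gives $P_a(n)/P_b(n)=\psi_a(n_a)/\psi_b(n_b)$. Therefore

$$P_a(n)=\frac{\psi_a(n_a)}{\sum_b\psi_b(n_b)}.$$

By the first fact, $P_c(n+e_a)=P_c(n+e_b)$ for distinct $a,b,c$. This means that $\psi_a(n_a+1)-\psi_a(n_a)=\psi_b(n_b+1)-\psi_b(n_b)$. All these increments thus equal one constant $\delta$, and

$$P_a(n)=\frac{P_a(0)+\delta n_a}{1+\delta|n|}.$$

Since $\theta_a$ has positive variance, $P_a(e_a)>P_a(0)$, so $\delta>0$. The moments of $\theta$ are then those of the Dirichlet distribution with parameters $P_a(0)/\delta$, and moments determine a distribution on the simplex. ∎

The main result now follows.

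**Theorem 4 (IID+IID CIR theorem).** *Suppose that there is no CAR component and that the prior has parameter independence.*

*(i) If $|\mathcal C|=2$, or if every $\theta_{\cdot|x}$ is Dirichlet, then for every data set and every $g$*

$$\underline E_{\rm IID}(g)=\min_d E(g\mid d).$$

*(ii) Suppose that $|\mathcal C|\ge3$ and that every $\theta_{\cdot|x}$ has a density. Then the prior is exact only if every $\theta_{\cdot|x}$ is Dirichlet. This is so even if equality is required only on data sets with two incomplete learning units.*

*Proof.* Let $n_{\cdot x}$ be the class counts of the learning units that are completed with attribute $x$. By parameter independence, a completion with $x_M=x$ has

$$p(c|d)=\frac{E[\theta_{\cdot|x}^{\,n_{\cdot x}}\,\theta_{c|x}]}{E[\theta_{\cdot|x}^{\,n_{\cdot x}}]}.\tag{10}$$

(i) In the Dirichlet case, (10) is proportional to $\alpha_{c,x}+n_{c,x}$, where the $\alpha_{c,x}$ are the parameters. We use the linearisation of fractional programming, as in [14]. Put $u(c,x):=g(c)-\mu^*$ if $x=x^*$, and $u(c,x):=0$ otherwise. For completions ending in $x^*$, the difference $\mu(d)-\mu^*$ has the sign of

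$$\sum_c(g(c)-\mu^*)\alpha_{c,x^*}+\sum_{i\le N}u(d_i).\tag{11}$$

This vanishes at $d^*$. Complete each report by a cell that minimises $u$ on it, breaking ties by a fixed order. The resulting completion is homogeneous and makes (11) non-positive. It therefore minimises $\mu$, and Lemma 2 applies.

Now let $\mathcal C=\{0,1\}$, labelled so that $g(0)\le g(1)$. Since posterior variances are non-negative, $p(1|d)$ in (10) is non-decreasing in $n_{1,x}$ and non-increasing in $n_{0,x}$. Complete each report by $(0,x^*)$ if possible, and otherwise avoid $(1,x^*)$ if possible, again using a fixed order. This homogeneous completion simultaneously maximises $n_{0,x^*}$ and minimises $n_{1,x^*}$, so it minimises $\mu$.

(ii) Fix $x$, class counts $n$, and classes $a\ne b$. Take $n_c$ reports $\{(c,x)\}$ for each $c$, two reports $\{(a,x),(b,x)\}$, and $B=\{x\}$. Write $P(n_{\cdot x})$ for the mass function (10). By Lemma 2, exactness implies that

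$$g\cdot P(n+e_a+e_b)\ge\min\{g\cdot P(n+2e_a),\ g\cdot P(n+2e_b)\}$$

for every $g$. By the separating hyperplane theorem, $P(n+e_a+e_b)$ lies on the segment joining the other two points. Hence $\theta_{\cdot|x}$ satisfies (3), and Lemma 3 concludes the proof. ∎

A Dirichlet prior on $\mathcal D$ has parameter independence and Dirichlet conditionals. Part (i) therefore applies to every set of Dirichlet priors, and in particular to the imprecise Dirichlet model. For such models, learning that the IP is identically distributed does not move any predictive bound. Extreme completions like those in part (i) are known as devices for computing completion bounds [1, 10, 13]. Here they show that a single kernel attains those bounds.

## 4 A Note on the CAR Process

The same reasoning covers two useful models in which some attributes are coarsened at random.

**Theorem 5.** *We have $\underline E_{\rm IID}(g)=\underline E_{\rm CIR}(g)$ for every $g$ in each of the following cases.*

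*(i) The prior is Dirichlet on $\mathcal D\times\hat{\mathcal X}$, and each $\hat o_i$, $i\le N$, is either contained in $\hat o_M$ or disjoint from it.*

*(ii) The attribute space is $\mathcal X=\prod_j\mathcal X_j$, and*

$$\theta(c,x,\hat x)=\theta(c)\,\theta(\hat x|c)\prod_j\theta_j(x_j|c).$$

*The vectors $\theta_j(\cdot|c)$ are independent Dirichlet vectors, jointly independent of the remaining chances. Each learning report has the form $\{c_i\}\times\prod_jB_{ij}$.*

*Proof.* (i) Consider completions ending in $x^*$, and condition also on $\hat X_1,\dots,\hat X_N$. The predictive probability of $c$ is proportional to

$$\sum_{\hat x\in\hat o_M}\alpha_{c,x^*,\hat x}+\#\{i\le N:d_i=(c,x^*),\ \hat o_i\subseteq\hat o_M\}.$$

This does not depend on the extra conditioning, which can therefore be removed. The argument based on (11) now applies, with the second sum restricted to the units for which $\hat o_i\subseteq\hat o_M$.

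(ii) The classes of the learning units are known. For completions ending in $x^*$, the predictive probability of $c$ is thus proportional to

$$V_c\prod_j\big(\alpha_{j,c,x_j^*}+n_{j,c,x_j^*}\big),\tag{12}$$

where $V_c>0$ does not depend on the completion, and $n_{j,c,x^*_j}$ counts the units of class $c$ whose $j$-th attribute is $x_j^*$.

If $g(c_i)<\mu^*$, complete each attribute of unit $i$ by $x_j^*$ whenever possible. For the other units, avoid $x_j^*$ whenever possible. Make the remaining choices by a fixed order. This homogeneous completion maximises (12) for the classes with $g(c)<\mu^*$ and minimises it for the others. The sum over $c$ of (12) multiplied by $g(c)-\mu^*$ is then at most its value at $d^*$, which is zero. Lemma 2 applies. ∎

Case (ii) contains the model behind the naive credal classifier 2 [1]. Its conservative treatment of missing values thus remains exact when the missingness process is known to be the same for all learning units.

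## 5 How Far from Exact Is CIR for Smooth Priors?

Theorem 4 shows that identical distribution can be informative outside the Dirichlet family. This section measures by how much. From here on there is no CAR component, and parameter independence is no longer assumed.

Call a prior *$\Lambda$-smooth* if its density on the simplex $\Delta$ over $\mathcal D$ is proportional to

$$e^{f(\theta)}\prod_a\theta_a^{\alpha_a-1},\qquad\alpha_a>0,$$

where $f$ is $C^3$ near $\Delta$, and $f$ and its partial derivatives up to order three are bounded in absolute value by $\Lambda$ on $\Delta$. Every positive $C^3$ density on the closed simplex is of this kind for some $\Lambda$. Define

$$r:=\min_{a\in\mathcal D}\#\{i\le N:o_i=\{a\}\},\qquad R:=\min_{x\in B}\#\{i\le N:o_i\subseteq\mathcal C\times\{x\}\}.$$

Thus $r\le R\le N$, and $R=N$ when there are no attributes.

Let $E_n$ denote posterior expectation given a complete learning set with cell counts $n$, and let $n^*$ be the learning counts of $d^*$. For a system of weights, let $Q$ be the joint posterior of $(\theta,d_1,\dots,d_N)$ given the learning reports alone:

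$$Q\propto\pi(d\theta)\prod_{i\le N}w_{o_i}(d_i)\,\theta_{d_i}.$$

We take $w_M$ to be the point mass at $x^*$. Since $\sum_c(g(c)-\mu^*)E_{n^*}\theta_{c,x^*}=0$, formula (2) becomes

$$E_w(g)-\mu^*=\frac{\sum_c(g(c)-\mu^*)\,(E_Q\theta_{c,x^*}-E_{n^*}\theta_{c,x^*})}{E_Q\theta_{x^*}}.\tag{13}$$

An IID process cannot force a completion that is not homogeneous. It can, however, reproduce the counts of that completion on average. This is an instance of the mean-value parametrisation of exponential families.

**Lemma 6.** *There are weights for which the random cell counts $n$ satisfy $E_Qn=n^*$.*

*Proof.* Let $J_{A,a}$ be the number of reports $A$ that are completed by $a$, and let $j^*$ be the value of this array at $d^*$. Put $A^*:=\{a:j^*_{A,a}>0\}$. Take $w_A(a):=e^{\eta_{A,a}}$ on $A^*$, and zero elsewhere. Then

$$Q(J=j)\propto b(j)\,e^{\eta\cdot j},$$

where $b(j)>0$ for every allocation $j$ supported on the sets $A^*$, and $b$ does not depend on $\eta$.

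Restrict $\eta$ to the space $\mathcal V$ defined by $\sum_{a\in A^*}\eta_{A,a}=0$ for all $A$, and consider

$$\Phi(\eta):=\log\sum_jb(j)\,e^{\eta\cdot(j-j^*)}.$$

For non-zero $\eta\in\mathcal V$, allocating all reports $A$ to a maximiser of $\eta_{A,\cdot}$ gives $\eta\cdot(j-j^*)>0$, because $j^*$ is positive on the sets $A^*$. Hence $\Phi$ is coercive and has a minimiser on $\mathcal V$. There its gradient $E_QJ-j^*$ is orthogonal to $\mathcal V$. This gradient also belongs to $\mathcal V$, so it is zero. Summing over $A$ gives the claim. ∎

**Theorem 7 (Second-order CIR theorem).** *There is a constant $\Gamma$, depending only on $k$ and $\Lambda$, such that for every $\Lambda$-smooth prior, every data set with no CAR component, and every $g$,*

$$0\le\underline E_{\rm IID}(g)-\underline E_{\rm CIR}(g)\le\frac{\Gamma\,(\max g-\min g)}{(r+1)(R+1)}.$$

*Proof.* If $R=0$, then $r=0$ and the bound is trivial. Assume $R\ge1$, and put $T:=N+\sum_a\alpha_a$. Then $T\ge1$ and $T\ge(r+1)/2$. All constants implicit in $O(\cdot)$ depend only on $k$ and $\Lambda$.

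*Step 1: complete data.* Let $E^0_n$ be expectation under the Dirichlet distribution with parameter $n+\alpha$, where $|n|=N$. We use the standard integration-by-parts identity

$$E_n^0[(T\theta_a-n_a-\alpha_a)F]=E_n^0[\theta_a(\partial_aF-\theta\cdot\nabla F)].$$

For monomials $F$ this is the recursion for Dirichlet moments, and it extends to $C^1$ functions by approximation. With $F=e^f$ it gives

$$T\,E_n\theta_a=n_a+\alpha_a+E_nh_a,\qquad h_a:=\theta_a(\partial_af-\theta\cdot\nabla f).\tag{14}$$

As $|h_a|\le2\Lambda\theta_a$, we have $(T+2\Lambda)E_n\theta_a\ge n_a$. Every completion has at least $R$ learning units with attribute $x^*$. Hence, for any weights,

$$E_Q\theta_{x^*}\ge\frac R{T+2\Lambda}.\tag{15}$$

Put $\bar n:=(n+\alpha)/T$. Then $E^0_n\theta=\bar n$ and $E_n^0\|\theta-\bar n\|^2\le1/T$. Apply Taylor's formula at $\bar n$ to $(h_a-h_a(\bar n))e^f$, and divide by $E_n^0e^f\ge e^{-\Lambda}$. This gives $E_nh_a=h_a(\bar n)+O(1/T)$, so

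$$T\,E_n\theta_a=n_a+\alpha_a+h_a(\bar n)+O(1/T).\tag{16}$$

*Step 2: spread of the counts.* Take the weights of Lemma 6. We show that

$$E_Q\|\bar n-\bar n^*\|^2=O\big(1/(r+1)\big).\tag{17}$$

This is trivial for $r\le1$, so let $r\ge2$. Let $Q^0$ be defined like $Q$, with the same weights but with $f=0$. Then $dQ/dQ^0\le e^{2\Lambda}$.

Under $Q^0$, the density $e^{-V}$ of $\theta$ is a product of non-negative linear forms and of one power of each $\theta_a$, with exponent greater than $r-1$. It is $C^1$ on $\Delta$ and vanishes on the boundary. In the interior, the Hessian of $V$ is at least $r-1$ times the identity. If $\theta^\circ$ is the minimiser of $V$, strong convexity and the divergence theorem in the affine hull of $\Delta$ give

$$(r-1)\,E_{Q^0}\|\theta-\theta^\circ\|^2\le E_{Q^0}[(\theta-\theta^\circ)\cdot\nabla V]=k-1.$$

Now $\bar n^*$ is the $Q$-mean of $\bar n$, and $\bar n=E_{Q^0}[\theta|n]$. Using Jensen's inequality in the last step,

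$$E_Q\|\bar n-\bar n^*\|^2\le E_Q\|\bar n-\theta^\circ\|^2\le e^{2\Lambda}E_{Q^0}\|\bar n-\theta^\circ\|^2\le e^{2\Lambda}\,\frac{k-1}{r-1}.$$

This proves (17).

*Step 3: comparison.* Average (16) under $Q$ and subtract its instance at $n^*$. The terms $n_a$ cancel by Lemma 6. So does the linear term in the Taylor expansion of $h_a$ at $\bar n^*$, and the remainder is controlled by (17). Therefore

$$|E_Q\theta_a-E_{n^*}\theta_a|=O\!\left(\frac1{T(r+1)}\right).$$

Insert this and (15) into (13), and use $(T+2\Lambda)/T\le1+2\Lambda$ and $R\ge(R+1)/2$. ∎

When $r$ is at least a fixed fraction of $N$, the error is $O(N^{-2})$. For comparison, a single additional observation typically moves a prediction by an amount of order $N^{-1}$. The order in Theorem 7 cannot be improved, even for a fixed polynomial prior.

**Theorem 8.** *Take three classes, no attributes, the prior density proportional to $1+\theta_1\theta_2$, and let $g$ be the indicator of class 3. For every positive multiple $N$ of 8 and every integer $0\le r\le N/4$, there is a data set with these values of $N$ and $r$, and with $R=N$, such that*

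$$\underline E_{\rm IID}(g)-\underline E_{\rm CIR}(g)\ge\frac1{12000\,(r+1)N}.$$

*Proof.* Take $t:=N/4$ reports $\{1,2\}$, $r$ reports each of $\{1\}$ and $\{2\}$, and $l:=3N/4-2r\ge N/4$ reports $\{3\}$. Put $T:=N+3$ and

$$u_j:=\frac{(r+1+j)(r+1+t-j)}{T(T+1)}\in(0,1/4].$$

If $j$ of the incomplete reports are completed by class 1, the Dirichlet moment formula gives the prediction

$$\mu_j=\frac{l+1}T-\frac{2(l+1)}{T(T+2)}\cdot\frac{u_j}{1+u_j}.$$

Since $u_{t/2}-u_j=(j-t/2)^2/(T(T+1))$, the minimum is at $j=t/2$. Using $(1+u_j)(1+u_{t/2})\le25/16$ and $T+2\le2N$, we get

$$\mu_j-\mu_{t/2}\ge\frac{(j-t/2)^2}{50N^3}.\tag{18}$$

By continuity it suffices to consider positive weights on $\{1,2\}$, with ratio $e^\eta$. The posterior probability of $j$ is then proportional to $e^{\eta j}b_j(1+u_j)$, where $b$ is the beta-binomial mass function with parameters $(t,r+1,r+1)$.

The variable $Y:=j-t/2$ is symmetric under $b$. Both $Y^2$ and $\cosh(\eta Y)$ are non-decreasing functions of $|Y|$, so their covariance under $b$ is non-negative. Hence

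$$E_QY^2\ge\frac45\,\frac{E_b[Y^2\cosh\eta Y]}{E_b[\cosh\eta Y]}\ge\frac45E_bY^2=\frac45\cdot\frac{t(t+2r+2)}{4(2r+3)}\ge\frac{N^2}{240(r+1)}.$$

Averaging (18) under $Q$ completes the proof. ∎

## 6 On Priors That Are Not Smooth

Without smoothness, a standard posterior concentration argument still gives agreement in the limit, provided that the prior has full support.

**Theorem 9.** *Suppose that there is no CAR component and that the prior has support $\Delta$. Fix $\varepsilon>0$. As $N\to\infty$, the difference $\underline E_{\rm IID}(g)-\underline E_{\rm CIR}(g)$ tends to zero, uniformly over data sets with $r\ge\varepsilon N$ and functions $g$ with values in $[0,1]$.*

*Proof.* Put $z:=n^*/N$, so that every $z_a\ge\varepsilon$. With $j^*$ as in Lemma 6, take $w_A(a):=j^*_{A,a}/(N_Az_a)$. The two log-likelihoods to be compared are

$$\sum_AN_A\log(w_A\cdot\theta)\qquad\text{and}\qquad\sum_an_a^*\log(\theta_a/z_a).$$

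Both vanish at $z$ and have gradient $(N,\dots,N)$ there. Both have Hessian at most $-r$ times the identity in the interior of $\Delta$. Each is therefore at most $-\varepsilon N\|\theta-z\|^2/2$ on $\Delta$. Each is also at least $N\log(1-\delta/\varepsilon)$ when $\|\theta-z\|<\delta<\varepsilon$.

By compactness and full support, the $\delta$-balls centred in $\Delta$ have prior mass at least some $p_\delta>0$. For any $\rho>0$, both posteriors thus give the set $\{\|\theta-z\|>\rho\}$ mass at most

$$p_\delta^{-1}\exp\{-N[\varepsilon\rho^2/2+\log(1-\delta/\varepsilon)]\}.$$

This tends to zero if $\delta$ is small enough. Both posterior means are therefore $z+o(1)$, uniformly, and the claim follows from (13). ∎

Some condition on the prior is needed. Take three classes and no attributes, and give equal prior mass to

$$\theta^{(1)}=(0.8,0.1,0.1),\qquad\theta^{(2)}=(0.1,0.8,0.1),\qquad\theta^{(3)}=(\tfrac13,\tfrac13,\tfrac13).$$

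Observe each singleton $r$ times and the set $\{1,2\}$ a further $6r$ times.

If the incomplete reports are completed evenly, the likelihood ratio of either of the first two points to the third is $(0.216\cdot0.72^3)^r$, which tends to zero. The upper probability of class 3 under CIR thus tends to $1/3$.

Under an IID process, one of the two normalised weights on $\{1,2\}$ is at least $1/2$. The likelihood ratio of the corresponding point to $\theta^{(3)}$ is then at least $(0.216\cdot1.35^6)^r\ge1.3^r$. The upper probability of class 3 over all IID processes thus tends to $1/10$.

## 7 Conclusions

The earlier derivations of the conservative inference rule allow the incompleteness process to vary between units. This paper has shown that, for several widely used models, the rule does not need this freedom. Without a CAR component, CIR is exact for IID processes under Dirichlet priors, and under all two-class priors with parameter independence. It is also exact for the naive credal model with observed classes, with or without CAR attributes. In these models the imprecision of CIR is fully accounted for by ignorance of a single kernel.

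The limits of this statement have also been identified, for the unknown IP alone. With three or more classes, parameter independence and densities, exactness characterises the Dirichlet conditionals. For smooth priors the error is at most of order $1/((r+1)(R+1))$, and this order is attained. For a prior without full support, the error may persist as the sample grows.

Two questions remain open: whether exactness itself forces parameter independence for priors with a density and at least three classes, and how large the error can be under general patterns of CAR observations.
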